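# Computing Regular Transport Maps Between Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

As its noise vanishes, the Schrödinger bridge moves mass along the optimal transport map. Estimating this map from samples is exponentially expensive in the dimension, even when the map is bi-Lipschitz. We show that oracle access removes the exponential cost. Between any two log-concave measures given by evaluation oracles, a bi-Lipschitz optimal transport map can be computed to inverse-polynomial accuracy in quasi-polynomial time. The densities need not be smooth or strongly log-concave, and the source need not be log-concave if it can be denoised. We also prove that the map between two smooth, uniformly convex bodies is bi-Lipschitz with a constant independent of the dimension. For such bodies, the map and the Wasserstein distance can therefore be computed in quasi-polynomial time from membership queries. The algorithm iterates a minibatch estimator whose batches are Markov chain trajectories.

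## 1 INTRODUCTION

Optimal transport (OT) gives a canonical way to compare two distributions and to interpolate between them. For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ with densities, the OT problem is

$$W_2^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi\|x-y\|^2. \tag{1.1}$$

Its solution is the law of $(X,T_\star(X))$, where $X\sim\mu$ and the OT map $T_\star$ is the gradient of a convex function (Villani, 2008). The segment from $X$ to $T_\star(X)$ is the zero-noise limit of the Schrödinger bridge from $\mu$ to $\nu$. This paper asks when that segment can be sampled in high dimension.

### 1.1 Curse of Dimensionality for Sample Access

Stromme (2023) proposed separating the difficulty of sampling a bridge from that of sampling its marginals. He assumed sample access to $\mu$ and $\nu$, and he estimated the entropic OT map at a point $x$ in three steps: insert $x$ into a batch, solve the batch problem, and average over batches. His guarantees carry a factor $\eta^{\Theta(d)}$, where $1/\eta$ is the noise level.

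Some such factor is unavoidable with samples alone. The minimax squared error for $\alpha$-smooth OT maps is $n^{-2\alpha/(2\alpha-2+d)}$ up to logarithms (Hütter and Rigollet, 2021). This holds under the standard assumption of the statistical theory, that $T_\star$ is bi-Lipschitz.

### 1.2 Oracle Access

A distribution is often specified by a formula for its density, or by a membership test for its support. With such an oracle, any log-concave measure can be sampled and integrated in polynomial time (Dyer et al., 1991; Lovász and Vempala, 2006).

Transport is harder, because $T_\star$ solves a fully nonlinear equation. For uniform measures on convex bodies $K_0,K_1$, we have $T_\star=\nabla\varphi$, where

$$\det D^2\varphi=\frac{\operatorname{vol}K_1}{\operatorname{vol}K_0}\ \text{ in }K_0,\qquad \nabla\varphi(K_0)=K_1. \tag{1.2}$$

This is the second boundary value problem for the Monge–Ampère equation. The published methods we know of that solve it to accuracy $1/\mathrm{poly}(d)$ take time exponential in $d$.

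### 1.3 Contributions

Our first result says that regularity of the map is enough. Let $\mu,\nu$ be arbitrary log-concave measures, and let $R\ge d$ be a rounding parameter for them. If $T_\star$ is bi-Lipschitz with distortion $\Lambda$, then Corollary 6 evaluates it to $L^2(\mu)$ error $\varepsilon$ in time

$$\exp\big(O(\Lambda^2\log^4(R\Lambda/\varepsilon))\big).$$

No derivative of either density appears in this bound, so hard constraints, kinks and flat directions are all allowed. Theorem 5 gives the same bound for sources that are not log-concave.

Our second result verifies the hypothesis in the classical setting of (1.2). Theorem 7 bounds $\Lambda$ independently of $d$ for smooth, uniformly convex bodies. As a consequence, (1.2) can be solved, and $W_2$ computed, with $\exp(O(\log^4(d/\varepsilon)))$ operations and membership queries.

The algorithm minimizes a convex functional of the map, and it evaluates each iterate through polynomially many calls to the previous one. It must therefore converge in polylogarithmically many steps, although the functional contains the nonsmooth potential of $\nu$.

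Each step is an insert-and-average estimator in which the batch is a trajectory of a reversible Markov chain. On the batch, the nonsmooth term is minimized by convex programming. By Jensen's inequality, averaging over batches cannot increase that term. Proposition 12 shows that passing to a batch and back distorts the remaining term by only logarithmic factors.

### 1.4 Related Work

Sample-based estimators of regular OT maps include those of Pooladian and Niles-Weed (2021), Muzellec et al. (2021), and Kato and Wang (2026). Their rates or constants are exponential in $d$. Beigi et al. (2025) give polynomial-time transport from product measures, with a cost guarantee, but their map need not be $T_\star$. Taşkesen et al. (2023) show that semi-discrete OT is #P-hard at exponentially small error. Balakrishnan (2026) asks when an optimal map is computationally harder to find than a merely valid one.

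Caffarelli (2000) proved dimension-free Lipschitz bounds for log-smooth sources and strongly log-concave targets. Gwóźdź (2026) treats log-smooth sources and compact targets. Neither result covers a uniform source. Global estimates for (1.2) are due to Caffarelli (1996) and Urbas (1997), with constants allowed to depend on $d$. Our proof of Theorem 7 follows the scheme of Urbas, in the form used by Brendle and Warren (2010). Our contribution there is to close every step without dependence on $d$.

The algorithm also draws on several known ideas.

- The convex functional comes from displacement convexity (McCann, 1997; Cordero-Erausquin, 2002). Versions of it are optimized over finite-dimensional families by El Moselhy and Marzouk (2012) and Jiang et al. (2024).
- Recursive evaluation of iterates appears in sparse sampling (Kearns et al., 2002) and in multilevel Picard methods (E et al., 2021).
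- The chain is the proximal sampler of Lee et al. (2021).
- Proposition 12 combines the Markov type inequality of Ball (1992) with the variance bound of Kipnis and Varadhan (1986). Its role resembles that of multilevel and fictitious space preconditioners (Bramble et al., 1990; Nepomnyaschikh, 1991).

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. For a random vector, $\operatorname{Var}$ is the trace of the covariance. Outside Section 5, $C$ denotes an absolute constant that may change from line to line.

The letter $\xi$ denotes a standard Gaussian vector. We put $P_rf(x)=\mathbb Ef(x+\sqrt r\xi)$ and $\mu_r=\mu*N(0,rI)$. Running time counts real arithmetic operations, random draws and oracle calls. Diagonalizing a symmetric matrix is charged polynomial time.

Let $R\ge\max(d,2)$. A probability measure proportional to $e^{-V}$ is **$R$-rounded** if:

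- $V:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous;
- $V\le R$ on the ball $B(0,1/R)$;
- the second moment is at most $R^2$.

The uniform measure on a convex body lying between $B(0,1/R)$ and $B(0,R)$ is an example. In that case, evaluating $V$ means testing membership.

### 2.2 Previous Results

**Proposition 1** (Borell, 1974; Kannan et al., 1995; Bobkov, 1999)**.** *If $Y$ is log-concave and $\mathbb E\|Y\|^2\le R^2$, then $\mathbb P(\|Y\|>rR)\le Ce^{-r/C}$ for $r>0$. Moreover, $\operatorname{Var}f(Y)\le CR^2\,\mathbb E\|Df(Y)\|^2$ for Lipschitz $f$.*

If $Y\sim e^{-V}$ is $R$-rounded, then $V(y/2)\le V(y)/2+R/2$. A change of variables gives

$$\mathbb Ee^{V(Y)/2}\le 2^de^{R/2}\le e^{2R}. \tag{2.1}$$

**Proposition 2** (Lovász and Vempala, 2006; Grötschel et al., 1988)**.**

*(a) Given an evaluation oracle for $V$, an $R$-rounded measure can be sampled within total variation distance $\delta$ in time $\mathrm{poly}(R,\log(1/\delta))$.*

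*(b) Let $K\subset\mathbb R^D$ be a convex body with $B(0,1/L)\subset K\subset B(0,L)$, and let $f:K\to[-L,L]$ be convex and lower semicontinuous. Given membership and evaluation oracles, a point $y\in K$ with $f(y)\le\min f+\delta$ can be found in time $\mathrm{poly}(D,\log(L/\delta))$.*

Part (b) is linear optimization over the truncated epigraph of $f$. A small contraction toward a known interior point makes the output exactly feasible.

**Theorem 3** (Caffarelli, 1996; Urbas, 1997)**.** *If $K_0,K_1$ are uniformly convex bodies with $C^\infty$ boundaries, then the convex solution $\varphi$ of (1.2) is $C^\infty$ up to the boundary, and $\nabla\varphi$ is a diffeomorphism from $K_0$ onto $K_1$.*

### 2.3 Assumptions

**(A1)** The target $\nu\propto e^{-W}$ is $R$-rounded. We can evaluate $W$ and sample from $\nu$.

**(A2)** The source satisfies $\mathrm{TV}(\mu_r,\mu)\le R\sqrt r$ for all $r>0$. We can sample $X\sim\mu$. We can also *denoise*, that is, sample $X$ given $X+\sqrt t\xi=z$, at the single noise level $t$ fixed in (3.1).

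**(A3)** For all $x,x'$ in the support of $\mu$,
$$\|x-x'\|\le\|T_\star(x)-T_\star(x')\|\le\Lambda\|x-x'\|.$$

The lower constant in (A3) is normalized to one by rescaling $\mu$. We extend $T_\star$ to a $\Lambda$-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem.

## 3 MAIN RESULTS

### 3.1 Evaluating a Regular OT Map

Fix $\varepsilon\in(0,1)$. Put $B=R\Lambda/\varepsilon$ and $s=B^{-c_0}$, where $c_0$ is a large absolute constant. The remaining parameters are

$$\begin{gathered}t=s^2,\qquad H=s^{-4},\qquad N=\lceil s^{-26}\rceil,\qquad m=\lceil 11\log_2(1/s)\rceil,\qquad n=2^m,\\ \tau=\big(2\Lambda(m+1)\big)^{-2},\qquad k_\star=\lceil 2\tau^{-1}\log(1/s)\rceil.\end{gathered} \tag{3.1}$$

For large $c_0$ we have $\tau\ge s$. The algorithm has four ingredients.

*The constraint set.* All outputs lie in the convex body $\mathcal C=\{y:\|y\|\le H,\ W(y)\le H\}$, which contains $B(0,1/R)$.

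*The matrix function.* Let $h=-\log$ on $[1,\Lambda]$, extended to $\mathbb R$ by its second-order Taylor polynomials at the two endpoints. For a $d\times d$ matrix $M$, define

$$\Psi(M)=\operatorname{tr}h\Big(\frac{M+M^\top}2\Big)+\frac12\Big\|\frac{M-M^\top}2\Big\|^2,\qquad \Gamma(M)=\nabla\Psi(M)-M.$$

We have $\Lambda^{-2}\le h''\le1$, and the trace of a convex function of a symmetric matrix is convex. Hence $\Psi$ is $\Lambda^{-2}$-strongly convex and $1$-smooth. In particular $\Gamma$ is $1$-Lipschitz, and $\Gamma(0)=-2I$.

*The chain.* From a point $z$, denoise to obtain $X$, and move to $X+\sqrt t\xi$ with fresh $\xi$. This chain is reversible with respect to $\mu_t$.

*The batch norm.* For $v\in(\mathbb R^d)^n$, let $\|v\|_n^2=\frac1n\sum_i\|v_i\|^2$. For $0\le j\le m$, let $A_j$ replace $v$ by its average on each dyadic block of $2^j$ indices, and let $A_{m+1}=0$. The maps $\Delta_j=A_j-A_{j+1}$ are orthogonal projections that sum to the identity. Put

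$$\mathcal N(v)=\sum_{j=0}^m2^{-j}\|\Delta_jv\|_n^2\le\|v\|_n^2.$$

**Algorithm 1** Markov Batch Estimator, $\mathrm{Draw}(k,z)$. Every call uses fresh randomness.

1. If $k=0$, return $0$.
2. Choose $i_0$ uniformly in $\{1,\dots,n\}$ and set $Z_{i_0}=z$. Run the chain independently in both directions to obtain $Z_1,\dots,Z_n$.
3. For each $i$, compute $\hat u_i$ and $\hat G_i$ as follows.
   - Let $\hat u_i$ be the average of $N$ calls to $\mathrm{Draw}(k-1,Z_i)$.
   - Denoise $Z_i$ independently $N$ times, obtaining $X_1,\dots,X_N$.
   - For $l,j\le N$, let $U_{lj}=\mathrm{Draw}(k-1,X_l+\sqrt t\xi_{lj})$. Put $\hat T_l=\frac1N\sum_jU_{lj}$ and $\hat M_l=\frac1{N\sqrt t}\sum_jU_{lj}\xi_{lj}^\top$.
   - Put $\hat G_i=\frac1{Nt}\sum_l\big[\Gamma(\hat M_l)(Z_i-X_l)+\hat u_i-\hat T_l\big]$.
4. Using Proposition 2(b), find $y\in\mathcal C^n$ that minimizes, to within $s^2$,
$$\hat\Phi(y)=\frac1n\sum_{i=1}^n\big[W(y_i)+\langle\hat G_i,y_i\rangle\big]+\frac{m+1}t\,\mathcal N(y-\hat u).$$
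5. Return $y_{i_0}$.

**Definition 4** (Estimator $\hat T$)**.** *With independent $\xi_j$, $Y_j\sim\nu$ and $Z'_j\sim\mu_t$, let*

$$\hat T(x)=\frac1N\sum_{j=1}^N\Big[\mathrm{Draw}(k_\star,x+\sqrt t\xi_j)+Y_j-\mathrm{Draw}(k_\star,Z_j')\Big].$$

The last two terms correct the mean.

**Theorem 5.** *Under (A1)–(A3), for $X\sim\mu$,*

$$\mathbb E\|\hat T(X)-T_\star(X)\|^2\le\varepsilon^2.$$

*One evaluation of $\hat T$ takes time $\exp\big(O(\Lambda^2\log^4(R\Lambda/\varepsilon))\big)$.*

When the source is also log-concave, all the sampling can be simulated from evaluations.

**Corollary 6.** *Let $\mu,\nu$ be $R$-rounded measures given by evaluation oracles, and assume (A3). In time $\exp\big(O(\Lambda^2\log^4(R\Lambda/\varepsilon))\big)$, and with root mean square error at most $\varepsilon$, one can:*

1. *evaluate $T_\star$ at a given $X\sim\mu$, and hence the whole segment from $X$ to $T_\star(X)$;*
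2. *compute $W_2(\mu,\nu)$.*

### 3.2 Smooth Convex Bodies

Call $K$ **$\kappa$-regular** if $K=\{p\le0\}$ for some $p\in C^\infty(\mathbb R^d)$ with $p(0)=\min p=-1$ and, for all $x,x'$,

$$I\preceq D^2p(x)\preceq\kappa I,\qquad\|D^2p(x)-D^2p(x')\|_{\rm op}\le\kappa\|x-x'\|.$$

These conditions involve operator norms only. They impose no symmetry or product structure.

**Theorem 7.** *For every $\kappa\ge1$ there is a constant $\Lambda_\kappa$ with the following property. In every dimension $d\ge 2$, the convex solution of (1.2) for two $\kappa$-regular bodies satisfies*

$$\Lambda_\kappa^{-1}I\preceq D^2\varphi\preceq\Lambda_\kappa I\quad\text{on }K_0.$$

Both bodies are convex, so $T_\star$ and its inverse are $\Lambda_\kappa$-Lipschitz. Each body lies between the balls of radii $\sqrt{2/\kappa}$ and $\sqrt2$ about the origin. After shrinking $K_0$ by the factor $\Lambda_\kappa$, we can apply Corollary 6 with $\Lambda=\Lambda_\kappa^2$. Undoing the scaling gives $T_\star$, and the Monte Carlo step in the proof of Corollary 6 then gives $W_2$.

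**Corollary 8.** *Given membership oracles for two $\kappa$-regular bodies, the OT map between their uniform measures and their $W_2$ distance can be computed to root mean square error $\varepsilon$ in time $\exp\big(O_\kappa(\log^4(d/\varepsilon))\big)$.*

## 4 PROOF OF THEOREM 5

Throughout, $X\sim\mu$, $Y=T_\star(X)$ and $Z=X+\sqrt t\xi$. The constants $C$ in error bounds do not depend on $c_0$. For a Lipschitz map $T$, put

$$J(T)=\mathbb E\big[W(T(X))+\Psi(DT(X))\big].$$

The algorithm minimizes a version of $J$ at resolution $\sqrt t$, which we now define. Write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(\mu_t;\mathbb R^d)$. For $u$ in this space, let

$$T_u=P_tu,\qquad M_u(x)=t^{-1/2}\,\mathbb E[u(x+\sqrt t\xi)\xi^\top].$$

If $u$ is bounded or Lipschitz, then $T_u$ is Lipschitz and $M_u=DT_u$.

The transition operator of the chain is $\mathsf Ku(z)=\mathbb E[T_u(X)\mid Z=z]$. It equals $P_t^*P_t$, where $P_t$ is viewed as a contraction from $L^2(\mu_t)$ to $L^2(\mu)$. Thus $0\preceq\mathsf K\preceq I$. Its Dirichlet form is

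$$\mathcal E(u)=\langle u,(I-\mathsf K)u\rangle_t=\mathbb E\operatorname{Var}(u(Z)\mid X).$$

Bessel's inequality for the coordinates of $\xi$ gives $\mathbb E\|M_u(X)\|^2\le\mathcal E(u)/t$. Define

$$F(u)=\mathbb E\Psi(M_u(X))+\frac12\Big(\frac{\mathcal E(u)}t-\mathbb E\|M_u(X)\|^2\Big),\qquad\mathcal J(u)=\mathbb EW(u(Z))+F(u).$$

The term in parentheses is a nonnegative quadratic form. By Jensen's inequality for $W$, every bounded $u$ satisfies

$$J(T_u)\le\mathcal J(u). \tag{4.1}$$

The gradient of $F$ in $L^2(\mu_t)$ is

$$G_u(z)=t^{-1}\,\mathbb E\big[\Gamma(M_u(X))(Z-X)+u(Z)-T_u(X)\mid Z=z\big]. \tag{4.2}$$

The strong convexity and smoothness of $\Psi$ give

$$\frac{\mathcal E(e)}{2\Lambda^2t}\le F(u+e)-F(u)-\langle G_u,e\rangle_t\le\frac{\mathcal E(e)}{2t}. \tag{4.3}$$

Finally, let $u_k(z)=\mathbb E\,\mathrm{Draw}(k,z)$. This is a deterministic function with values in $\mathcal C$. The theorem follows from three lemmas.

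**Lemma 9.** *For every Lipschitz $T:\mathbb R^d\to\mathbb R^d$,*
$$\operatorname{Var}\big(T(X)-T_\star(X)\big)\le CR^2\Lambda^2\big(J(T)-J(T_\star)\big).$$

**Lemma 10.** *There is a measurable $u_\star:\mathbb R^d\to\mathcal C$ with $\mathcal J(u_\star)\le J(T_\star)+B^C\sqrt s$.*

**Lemma 11.** *For every $k\ge0$,*
$$\mathcal J(u_{k+1})-\mathcal J(u_\star)\le(1-\tau)\big(\mathcal J(u_k)-\mathcal J(u_\star)\big)+4\tau s.$$

We first deduce the theorem. Note that

$$|\Psi(M)|\le Cd\Lambda^2\quad\text{whenever }\|M\|_{\rm op}\le\Lambda. \tag{4.4}$$

By (4.1) and Lemma 9, $\mathcal J(u_\star)\ge J(T_\star)\ge-Cd\Lambda^2$. Since $u_0=0$, the initial gap is at most $R+Cd\Lambda^2\le1/s$. Iterating Lemma 11 shows that $u=u_{k_\star}$ satisfies $\mathcal J(u)\le\mathcal J(u_\star)+5s$.

The mean of $\hat T(x)$ is $T_u(x)-\mathbb E[T_u(X)-T_\star(X)]$, and its variance is at most $(2H^2+R^2)/N$. Therefore (4.1) and Lemmas 9 and 10 give

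$$\mathbb E\|\hat T(X)-T_\star(X)\|^2\le CR^2\Lambda^2(5s+B^C\sqrt s)+\frac{2H^2+R^2}N.$$

This is at most $\varepsilon^2$ for large $c_0$.

A call at level $k$ makes $n(N+N^2)=B^{O(1)}$ calls at level $k-1$. It does $B^{O(1)}$ other work, provided the $\hat G_i$ in step 4 have polynomial size. We ensure this by replacing $\hat G$ with its projection onto $\{\|\hat G\|_n\le s^{-20}\}$, a step accounted for in the proof of Lemma 11. Since $k_\star=O(\Lambda^2\log^3B)$, the total time is $\exp(O(\Lambda^2\log^4B))$. This proves Theorem 5.

### 4.1 Linear Convergence

Lemma 11 rests on a two-way comparison between the Dirichlet form and the batch norm. Let $\mathbf Z=(Z_1,\dots,Z_n)$ be the stationary chain. A function $e$ defines a batch $e(\mathbf Z)=(e(Z_i))_i$. Conversely, a bounded random batch $v$, jointly distributed with $\mathbf Z$, defines a function

$$\bar v(z)=\frac1n\sum_{i=1}^n\mathbb E[v_i\mid Z_i=z].$$

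These operations are adjoint: $\langle\bar v,f\rangle_t=\mathbb E\langle v,f(\mathbf Z)\rangle_n$.

**Proposition 12.** *For all bounded $e$ and $v$,*

$$\mathbb E\,\mathcal N(e(\mathbf Z))\le2m\,\mathcal E(e)+\frac{\|e\|_t^2}n,\qquad\mathcal E(\bar v)\le2(m+1)\,\mathbb E\,\mathcal N(v).$$

Neither inequality involves the dimension or the spectral gap. We use the proposition first and prove it afterwards.

*Proof of Lemma 11.* Write $u=u_k$ and $G=G_u$, and run $\mathrm{Draw}(k+1,z)$ with $z\sim\mu_t$. By reversibility, the batch is a stationary chain independent of $i_0$. The solution $y$ is computed without reference to $i_0$. Hence $u_{k+1}=\bar y$ almost everywhere.

Let $\Phi$ be the objective $\hat\Phi$ with $\hat u$ and $\hat G$ replaced by $u(\mathbf Z)$ and $G(\mathbf Z)$. We begin by comparing the two objectives.

Every call to $\mathrm{Draw}(k,\cdot)$ is unbiased for $u$ and bounded by $H$. Conditionally on $Z_i$ and $X_l$, the mean square errors of $\hat u_i$ and $\hat T_l$ are therefore at most $H^2/N$. That of $\hat M_l$ is at most $dH^2/(tN)$.

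We also have $\mathbb E\|Z_i-X_l\|^2=td$ and $\|\Gamma(M_u)\|\le2\sqrt d+H/\sqrt t$. So the random variable averaged in (4.2), including the factor $t^{-1}$, has $L^4$ norm at most $CdH/t$. Since $\Gamma$ is $1$-Lipschitz,

$$\mathbb E\|\hat G-G(\mathbf Z)\|_n\le\frac{CdH}{t\sqrt N}.$$

Projecting $\hat G$ onto the ball of radius $s^{-20}$ increases the left side by at most $s^{20}\,\mathbb E\|G(\mathbf Z)\|_n^2$, which is absorbed in the constant. Using $\mathcal N\le\|\cdot\|_n^2$, we obtain

$$\mathbb E\sup_{\mathcal C^n}|\hat\Phi-\Phi|\le H\,\mathbb E\|\hat G-G(\mathbf Z)\|_n+\frac{4H(m+1)}t\,\mathbb E\|\hat u-u(\mathbf Z)\|_n\le\frac{C(d+m)H^2}{t\sqrt N}\le s^2.$$

Consequently $\mathbb E\Phi(y)\le\mathbb E\Phi(y')+3s^2$ for every random $y'\in\mathcal C^n$.

Next we pass from the batch to the function. Put $v=y-u(\mathbf Z)$, so that $\bar v=u_{k+1}-u$. Apply Jensen's inequality to $W$, then the upper bound in (4.3), then the second inequality of Proposition 12:

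$$\begin{aligned}\mathcal J(u_{k+1})&\le\frac1n\sum_i\mathbb EW(y_i)+F(u)+\langle G,\bar v\rangle_t+\frac{\mathcal E(\bar v)}{2t}\\&\le\mathbb E\Phi(y)+F(u)-\langle G,u\rangle_t.\end{aligned}$$

Now let $e=u_\star-u$, and choose $y'=(u+\tau e)(\mathbf Z)\in\mathcal C^n$. Convexity of $W$ and the first inequality of Proposition 12 give

$$\begin{aligned}\mathcal J(u_{k+1})\le{}&(1-\tau)\,\mathbb EW(u(Z))+\tau\,\mathbb EW(u_\star(Z))+F(u)+\tau\langle G,e\rangle_t\\&+\frac{\tau^2(m+1)}t\Big(2m\,\mathcal E(e)+\frac{4H^2}n\Big)+3s^2.\end{aligned}$$

By the lower bound in (4.3),
$$\langle G,e\rangle_t\le F(u_\star)-F(u)-\frac{\mathcal E(e)}{2\Lambda^2t}.$$
Our choice of $\tau$ gives $2\tau m(m+1)\le1/(2\Lambda^2)$, so the total coefficient of $\mathcal E(e)$ is nonpositive. Since also $4\tau(m+1)\le1$,

$$\mathcal J(u_{k+1})\le(1-\tau)\mathcal J(u)+\tau\mathcal J(u_\star)+\frac{\tau H^2}{tn}+3s^2.$$

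Finally, $H^2/(tn)\le s$ and $s^2\le\tau s$. □

*Proof of Proposition 12.* Since $I-\mathsf K^r\preceq r(I-\mathsf K)$,

$$\mathbb E\|e(Z_i)-e(Z_{i'})\|^2=2\langle e,(I-\mathsf K^{|i-i'|})e\rangle_t\le2|i-i'|\,\mathcal E(e).$$

The empirical variance within a block is half the average squared pairwise difference. So for $j<m$,

$$\mathbb E\|\Delta_je(\mathbf Z)\|_n^2\le\mathbb E\|(I-A_{j+1})e(\mathbf Z)\|_n^2\le2^{j+1}\mathcal E(e).$$

For $j=m$ we use $\mathbb E\|A_me(\mathbf Z)\|_n^2\le\|e\|_t^2$. Summing with weights $2^{-j}$ proves the first inequality.

For the second, suppose first that $v$ is constant on dyadic blocks of length $\ell=2^j$. Let $f=(I-\mathsf K)\bar v$. Because $0\preceq\mathsf K\preceq I$,

$$\mathbb E\Big\|\sum_{i=1}^\ell f(Z_i)\Big\|^2\le2\ell\sum_{r=0}^{\ell-1}\langle f,\mathsf K^rf\rangle_t=2\ell\,\langle\bar v,(I-\mathsf K)(I-\mathsf K^\ell)\bar v\rangle_t\le2\ell\,\mathcal E(\bar v).$$

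By adjointness and the Cauchy–Schwarz inequality,

$$\mathcal E(\bar v)=\mathbb E\langle v,A_jf(\mathbf Z)\rangle_n\le\big(\mathbb E\|v\|_n^2\big)^{1/2}\big(2\mathcal E(\bar v)/\ell\big)^{1/2}.$$

Hence $\mathcal E(\bar v)\le2^{1-j}\,\mathbb E\|v\|_n^2$.

A general $v$ is the sum of the $m+1$ batches $\Delta_jv$, and $\Delta_jv$ is constant on blocks of length $2^j$. Since $\sqrt{\mathcal E}$ is a seminorm,

$$\mathcal E(\bar v)\le(m+1)\sum_{j=0}^m\mathcal E\big(\overline{\Delta_jv}\big)\le2(m+1)\,\mathbb E\,\mathcal N(v).\qquad\square$$

### 4.2 The Variational Problem

*Proof of Lemma 9.* Let $\Omega$ be the interior of the support of $\nu$, and let $S$ be the OT map from $\nu$ to $\mu$. By (A3), $S$ is a bi-Lipschitz gradient of a convex function on $\Omega$. Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere. It follows that $DT_\star(X)=DS(Y)^{-1}$ is almost surely symmetric with spectrum in $[1,\Lambda]$. In particular,

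$$\nabla\Psi(DT_\star(X))=-DS(Y). \tag{4.5}$$

Assume $J(T)<\infty$. Let $e=T-T_\star$ and $v=e\circ S$. For small $\theta>0$, the map $y\mapsto y+\theta v(y)$ is injective on $\Omega$, so

$$\int_\Omega e^{-W(y+\theta v(y))}\det(I+\theta Dv(y))\,dy\le\int e^{-W}.$$

Jensen's inequality, followed by convexity of $W$, gives

$$\mathbb E\log\det(I+\theta Dv(Y))\le\mathbb E[W(Y+\theta v(Y))-W(Y)]\le\theta\,\mathbb E[W(T(X))-W(Y)].$$

Here $\mathbb EW(Y)<\infty$ by (2.1). Divide by $\theta$ and let $\theta\to0$. By (4.5),

$$\mathbb E[W(T(X))-W(Y)]\ge\mathbb E\operatorname{tr}Dv(Y)=-\mathbb E\langle\nabla\Psi(DT_\star(X)),De(X)\rangle.$$

Strong convexity of $\Psi$ now yields
$$J(T)-J(T_\star)\ge\frac{\mathbb E\|De(X)\|^2}{2\Lambda^2}.$$
Since $\|Dv(Y)\|\le\|De(X)\|$, Proposition 1 applied to $v$ completes the proof. □

*Proof of Lemma 10.* Put $\theta=2\Lambda R\sqrt{sd}$, so that $\theta R\le1$ for large $c_0$. Let $w=(1-\theta)P_sT_\star$. Define $u_\star=w$ where $w\in\mathcal C$, and $u_\star=0$ elsewhere.

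*The potential term.* Consider the event

$$\mathcal G=\{\|\xi\|^2\le d/s,\ \ \|Y\|\le H-1,\ \ W(Y)\le H-1\}.$$

Gaussian tails, Chebyshev's inequality and (2.1) give

$$\mathbb P(\mathcal G^c)\le2de^{-1/(2s)}+\frac{R^2}{(H-1)^2}+e^{2R-(H-1)/2}\le CR^2s^8.$$

We always have $\|P_sT_\star(Z)-Y\|\le\Lambda(\sqrt{sd}+\sqrt t\|\xi\|)$. On $\mathcal G$ we can therefore write $w(Z)=(1-\theta)Y+\theta\zeta$ with $\|\zeta\|\le1/R$. On this event, convexity gives $W(w(Z))\le W(Y)+\theta R$, and $w(Z)\in\mathcal C$. Hence

$$\mathbb EW(u_\star(Z))\le\mathbb EW(Y)+\theta R+H\,\mathbb P(\mathcal G^c)\le\mathbb EW(Y)+B^C\sqrt s.$$

*The value of $F(w)$.* We have $M_w=(1-\theta)P_{s+t}DT_\star$. Convexity of $\Psi$, (4.4) and (A2) give

$$\mathbb E\Psi(M_w(X))\le(1-\theta)\int\Psi(DT_\star)\,d\mu_{s+t}+\theta\Psi(0)\le\mathbb E\Psi(DT_\star(X))+Cd\Lambda^2(\theta+R\sqrt s).$$

Bessel's inequality gives $\|D^2w\|^2\le d\Lambda^2/s$. Applying the Gaussian Poincaré inequality twice, conditionally on $X$,

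$$\frac{\mathcal E(w)}t-\mathbb E\|M_w(X)\|^2\le\mathbb E\operatorname{Var}(Dw(Z)\mid X)\le\frac{td\Lambda^2}s=d\Lambda^2s.$$

Thus $F(w)\le\mathbb E\Psi(DT_\star(X))+B^C\sqrt s$.

*The truncation.* Let $e=u_\star-w$. Proposition 1 gives $\mathbb E\|w(Z)\|^4\le CR^4$. Hence

$$\mathcal E(e)/t\le\|e\|_t^2/t\le CR^2\,\mathbb P(\mathcal G^c)^{1/2}/t\le CR^3s^2.$$

Moreover, $\|\Gamma(M_w)\|\le3\Lambda\sqrt d$ and $\mathcal E(w)/t\le d\Lambda^2$. Therefore

$$\langle G_w,e\rangle_t=\mathbb E\langle\Gamma(M_w),M_e\rangle+t^{-1}\langle(I-\mathsf K)w,e\rangle_t\le4\Lambda\sqrt{d\,\mathcal E(e)/t}.$$

By (4.3), $F(u_\star)\le F(w)+B^Cs$. Adding the three estimates proves the lemma. □

### 4.3 Log-Concave Sources

*Proof of Corollary 6.* We first check the total variation bound in (A2). Let $\mu\propto e^{-V}$, $0<\theta<1$ and $\|a\|\le\theta/R$. Convexity gives $V((1-\theta)x+a)\le V(x)+\theta R$. So the law of $(1-\theta)X+a$ is at most $(1-\theta)^{-d}e^{\theta R}\mu$, and it is within $2\theta R$ of $\mu$ in total variation.

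Apply this with $\theta=R\|a\|$, once to $a$ and once to $0$. We find that the laws of $X+a$ and $X$ are within $4R^2\|a\|$ of each other. This bound is trivial when $R\|a\|\ge1$. Hence $\mathrm{TV}(\mu_r,\mu)\le4R^3\sqrt r$, and Theorem 5 applies with $R$ replaced by $4R^3$.

It remains to simulate the samplers. The denoising law at $z$ has potential $V(x)+\|x-z\|^2/(2t)$. This potential is nonnegative and polynomially bounded on $B(0,1/R)$, and the calculation behind (2.1) bounds the second moment. So the denoising law is $\mathrm{poly}(R,\|z\|,1/t)$-rounded, and Proposition 2(a) applies to it, as it does to $\mu$ and $\nu$.

Let $Q$ be the total number of sampling calls, so that $\log Q=B^{O(1)}$. In a run with exact samplers and input $X\sim\mu$, every sample and every point to be denoised has law $\mu$, $\nu$ or $\mu_t$. By Proposition 1, there is a threshold $B^{O(1)}$ that none of their norms exceeds, except with probability $\delta=e^{-1/s}$. We return $0$ if the threshold is exceeded.

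Run each approximate sampler with error $\delta/Q$. The approximate and exact runs can then be coupled to agree except with probability $2\delta$. The approximate output is bounded by $B^{O(1)}$, and $\mathbb E\|Y\|^4\le CR^4$. The exceptional event thus adds at most $\varepsilon^2$ to the mean square error. Rescaling $\varepsilon$ proves part 1.

For part 2, draw $X_1,\dots,X_N\sim\mu$ and put
$$\hat w^2=\frac1N\sum_j\|X_j-\hat T(X_j)\|^2.$$
Define $w_N$ in the same way with $T_\star$ in place of $\hat T$. The triangle inequality and part 1 give $\mathbb E(\hat w-w_N)^2\le\varepsilon^2$. The fourth moment bounds give

$$\mathbb E(w_N-W_2)^2\le\mathbb E|w_N^2-W_2^2|\le CR^2/\sqrt N.$$

The $X_j$ are simulated as above, and rescaling $\varepsilon$ finishes the proof. □

## 5 PROOF OF THEOREM 7

In this section, $c$ and $C$ denote positive constants depending only on $\kappa$. Let $K_0=\{p\le0\}$ and $K_1=\{q\le0\}$. By Theorem 3, $T=\nabla\varphi$ and $P=D^2\varphi$ are smooth up to the boundary. Put

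$$\lambda=\max_{K_0}\|P\|_{\rm op}.$$

It suffices to show $\lambda\le C$, because exchanging the bodies then gives the lower bound. We may assume $\lambda\ge3$.

The Hessian bounds imply $\|\nabla p\|^2\le2\kappa$ on $K_0$ and $\|\nabla p\|^2\ge2$ on $\partial K_0$, and likewise for $q$. They also imply $\det P=r^d$ for a constant $r\in[\kappa^{-1/2},\kappa^{1/2}]$.

Define
$$Lf=\operatorname{tr}(P^{-1}D^2f),\qquad\Theta=\operatorname{tr}P+\operatorname{tr}P^{-1}\ge2d.$$
Differentiating $\log\det P=d\log r$ once and twice gives $LT=0$ and $L\varphi_{ee}\ge0$ for every fixed vector $e$. If $f(x)=G(x,T(x))$, it follows that

$$Lf=\operatorname{tr}(P^{-1}G_{xx})+2\operatorname{tr}G_{xy}+\operatorname{tr}(PG_{yy}),\qquad|Lf|\le2\|D^2G\|_{\rm op}\,\Theta. \tag{5.1}$$

The dimension enters this estimate only through $\Theta$, and the barrier below absorbs exactly that factor.

Write $\alpha=\nabla p(x)$, $\beta=\nabla q(T(x))$ and $\omega=\langle\alpha,\beta\rangle$. The function $q\circ T$ vanishes on $\partial K_0$ and is negative inside. Since $P$ is positive definite, there is a function $\chi>0$ with

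$$P\beta=\chi\alpha\quad\text{on }\partial K_0. \tag{5.2}$$

In particular $\omega=\langle P\beta,\beta\rangle/\chi>0$ on the boundary, so $\beta$ points outward.

**Lemma 13.** *Suppose $Lf\ge-A\Theta$ in $K_0$ for some $A\ge0$, and that $f|_{\partial K_0}$ is maximal at $x_0$. Then $\partial_\beta f\ge-A(1+\chi)\,\omega$ at $x_0$.*

*Proof.* Let $b=p+q\circ T$. By (5.1), $Lb\ge\Theta$. On the boundary, $b=0$ and $\nabla b=(1+\chi)\alpha$. By the maximum principle, $f+Ab$ attains its maximum over $K_0$ at $x_0$. Its derivative in the outward direction $\beta$ is therefore nonnegative. □

We apply this lemma first to the angle between the two normals, and then to the tangential second derivatives.

**Step 1: $\omega\ge c$ on $\partial K_0$.** The function $\langle\nabla p(x),\nabla q(y)\rangle$ has Hessian of operator norm at most $C$ on $K_0\times K_1$. So $|L\omega|\le C\Theta$. At a boundary minimum of $\omega$, Lemma 13 applied to $-\omega$ gives $\partial_\beta\omega\le C(1+\chi)\omega$. On the other hand, (5.2) gives

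$$\partial_\beta\omega=\langle D^2p\,\beta,\beta\rangle+\chi\langle D^2q\,\alpha,\alpha\rangle\ge2(1+\chi).$$

Comparing the two bounds proves the claim.

**Step 2: $\chi\le C\lambda/\log\lambda$.** For $0<z\le\lambda$,

$$\frac1z+\log z\ge\frac{\log\lambda}\lambda\,z.$$

Indeed, if $\log z\le1$, the left side is at least $1$ and the right side is at most $1$. If $\log z\ge1$, the inequality holds because $(\log z)/z$ is decreasing there.

Sum this inequality over the eigenvalues of $P$. The arithmetic–geometric mean inequality gives $d\le r\operatorname{tr}P^{-1}$, so

$$\frac{\log\lambda}\lambda\operatorname{tr}P\le\operatorname{tr}P^{-1}+d\log r\le C\operatorname{tr}P^{-1}.$$

We have $Lp\ge\operatorname{tr}P^{-1}$ and $L(q\circ T)\le\kappa\operatorname{tr}P$. Hence $L(\sigma p-q\circ T)\ge0$ for some $\sigma=C\lambda/\log\lambda$. This function vanishes on the boundary, so its outward derivative is nonnegative. By (5.2), this means $\chi\le\sigma$.

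**Step 3: reduction to tangential directions.** At a boundary point and for a unit vector $e$, the vector $\tilde e=e-\langle e,\alpha\rangle\beta/\omega$ is tangent to $\partial K_0$. By (5.2), $\langle P\tilde e,\beta\rangle=0$. Therefore

$$\varphi_{ee}=\langle P\tilde e,\tilde e\rangle+\chi\langle e,\alpha\rangle^2/\omega. \tag{5.3}$$

Let $M\le\lambda$ be the maximum of $\varphi_{ee}$ over boundary points and unit tangent vectors $e$. Each $\varphi_{ee}$ is a subsolution, so $\lambda$ is attained on the boundary. Steps 1 and 2 then give
$$\lambda\le CM+C\lambda/\log\lambda.$$
Either $\lambda\le C$ and we are done, or $M\ge c\lambda$. Assume the latter.

**Step 4: the tangential estimate.** Let $M$ be attained at $x_0$ in the unit tangent direction $e$. Expanding $\|\tilde e\|^2$ in (5.3) and using Steps 1 and 2, we have on all of $\partial K_0$

$$\varphi_{ee}\le M-2M\frac{\langle e,\alpha\rangle\langle e,\beta\rangle}\omega+C_1\lambda\langle e,\alpha\rangle^2,$$

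where $C_1$ depends only on $\kappa$. Choose a smooth function $\iota:\mathbb R\to\mathbb R$ with $C^2$ norm at most $C$, such that $\iota(z)=1/z$ above the lower bound of Step 1. Define on $K_0$

$$f=\varphi_{ee}+2M\langle e,\alpha\rangle\langle e,\beta\rangle\,\iota(\omega)-C_1\lambda\langle e,\alpha\rangle^2.$$

Then $f\le M=f(x_0)$ on the boundary.

The functions $\langle e,\nabla p(x)\rangle$, $\langle e,\nabla q(y)\rangle$ and $\langle\nabla p(x),\nabla q(y)\rangle$ have values, gradients and Hessian operator norms at most $C$ on $K_0\times K_1$. These bounds survive products and composition with $\iota$. So (5.1) gives $Lf\ge-C\lambda\Theta$.

At $x_0$ we have $\langle e,\alpha\rangle=0$. The last two terms of $f$ therefore contribute $2M\langle e,D^2p\,\beta\rangle\langle e,\beta\rangle/\omega$ to $\partial_\beta f$, and this is at most $C\lambda$. Lemma 13 yields

$$\varphi_{ee\beta}(x_0)\ge-C\lambda(1+\chi(x_0)). \tag{5.4}$$

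Finally, $q\circ T-\chi(x_0)p$ vanishes on $\partial K_0$ and has zero gradient at $x_0$. Its second derivative in the tangent direction $e$ must vanish there:

$$\langle D^2q\,Pe,Pe\rangle+\varphi_{ee\beta}=\chi\,p_{ee}\le\kappa\chi.$$

The first term is at least $\|Pe\|^2\ge M^2$. Combining this with (5.4) and Step 2,

$$c\lambda^2\le M^2\le C\lambda(1+\chi)\le\frac{C\lambda^2}{\log\lambda}.$$

Thus $\log\lambda\le C$, which proves Theorem 7. □

## 6 CONCLUSION

A bi-Lipschitz OT map between log-concave measures can be computed from evaluation oracles in quasi-polynomial time, however irregular the densities are. For smooth, uniformly convex bodies, the bi-Lipschitz hypothesis holds uniformly in the dimension. The second boundary value problem for such bodies therefore has no exponential curse of dimensionality.

The results have three limits. First, the running time is not polynomial, and its constants are far from practical. Second, some log-concave pairs violate (A3), such as a Gaussian and a cube, and we do not cover them. A polylogarithmic dependence on $\Lambda$ in the exponent would address this. Third, we treat only the zero-noise bridge. A convex formulation analogous to $J$ at positive noise might allow Markov batches to sample Schrödinger bridges between convex bodies at every noise level.
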